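\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Ns}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\title{The Minimax Regret of Low-Rank Denoising on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that the edge costs of a network vary in an unknown $k$-dimensional subspace, and that we hold $m$ noisy replications of the current instance and of each of $n$ past instances. How good a path can we choose? For Gaussian costs and noise we determine the minimax regret up to absolute constants, for every feasible set, every noise covariance and all $k\le n$. It is $(W_k+W\sqrt{k/n})/\sqrt m$, where $W$ is the Gaussian width of the feasible set in the metric of the noise and $W_k$ is the largest width of a $k$-dimensional projection (Theorem~\ref{thm:main}). No eigengap, incoherence or logarithmic factor appears. The rate is attained by a projection that minimizes a width of the residual in place of its squared error. It needs neither the rank nor the noise covariance, and it remains optimal for approximately low-rank costs (Theorem~\ref{thm:adapt}). On a grid with $d$ edges, order $\sqrt d$ past instances are as good in the worst case as knowing the subspace. PCA and all other spectral denoisers need order $d$ (Theorem~\ref{thm:spectral}). The main tool is a rank-$k$ extension of Chevet's inequality.
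\end{abstract}

\section{Introduction}

A planner who solves shortest-path problems on one network day after day has two sources of information: simulation runs for today's costs, and the noisy records of earlier days. When a few common factors drive the costs, the second source can stand in for the first. Aldridge-Krawciw and Aldridge \cite{source} quantify this for principal component analysis (PCA). They show that a subspace learned from $n\ge d$ past instances adds a squared error of order $d/n$, where $d$ is the number of edges. They also observe in experiments that a smaller squared error can come with a worse path. But the planner does not need the subspace. She only needs to compare paths. This paper asks how long a history the \emph{decision} requires, and whether PCA is the right way to use it. The length is set by two widths of the set of paths. It can be far below $d$, and PCA need not achieve it.

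\subsection{Problem}

Let $\Z\subseteq\{0,1\}^d$ be the source-to-sink paths of a directed acyclic graph. There are at least two, and each has at most $L$ edges. Instances $0,1,\dots,n$ have independent cost vectors $c_0,\dots,c_n$ from an unknown law with covariance $\Sigma_c$. Each is seen only through $m$ replications with noise covariance $D$. A \emph{rule} is any randomized map from these observations to a path $\hat z$ for instance $0$. Its regret is $c_0^\top\hat z-\min_{z\in\Z}c_0^\top z$. We seek the smallest expected regret that a rule can guarantee when $\Sigma_c$ has rank at most $k$, or nearly so.

\subsection{Results}

The widths $W$ and $W_k$ are defined in Section~\ref{sec:model}. Put $r_k=(W_k+W\sqrt{k/n})/\sqrt m$.

\begin{enumerate}
\item \textbf{Minimax regret (Thm.~\ref{thm:main}).} In the Gaussian model the minimax regret at rank $k\le n$ lies between $r_k/32$ and $32r_k$. This holds for every compact feasible set and every $D$.
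\item \textbf{Length of the history (Cor.~\ref{cor:history}).} The history saves a factor of order $\min(n,n^\ast)/k$ in replications, where $n^\ast=kW^2/W_k^2$.
\item \textbf{Unknown and approximate rank (Thm.~\ref{thm:adapt}).} One rule, which knows nothing about $\Sigma_c$ or $D$, attains the best trade-off between $r_k$ and the approximation error at rank $k$. It is optimal for every profile of approximation errors.
\item \textbf{Arbitrary cost laws (Thm.~\ref{thm:free}, Prop.~\ref{prop:nongauss}).} With bounded, cost-dependent noise and any rank-$k$ cost law, the upper bound holds with $\sqrt{kL}$ in the role of $W_k$. On grids this loses nothing. On some networks, non-Gaussian costs are strictly harder.
\item \textbf{Spectral denoisers (Thm.~\ref{thm:spectral}).} On the grid $n^\ast$ is of order $\sqrt d$. At fixed rank, every orthogonally equivariant denoiser needs order $d$ instances to reach the same regret.
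\end{enumerate}

\subsection{Related work}

\paragraph{Denoising before optimizing.} The setting is that of \cite{source}. Its learned-subspace theorem concerns squared error, assumes $n\ge d$ and isotropic noise, and involves the condition number of $\Sigma_c$. Its regret theorem concerns a given projector and a margin. It has no minimax lower bound. Decision-aware dimension reduction is studied in \cite{he,ye} and pooling across instances in \cite{gupta}, under other observation models.

\paragraph{Minimax regret.} The closest result is due to Yang and Yuan \cite[Prop.~2.1]{yang}. For a single instance with unrestricted costs, they show that the minimax regret is of order $W/\sqrt m$. Theorem~\ref{thm:main} returns this order when $k\ge\min(n,d)$ and determines it at every smaller rank. Our lower bound uses the same Bayesian Jensen-gap argument. The new part is the matching upper bound.

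\paragraph{Low-rank estimation.} Minimax theory is available for unitarily invariant losses \cite{ma}, and PCA denoising has uniform Euclidean bounds under a spectral gap \cite{tong}. Spectral estimates of eigenvectors can be improved in the maximum norm \cite{yan}. Fewer than $d$ samples suffice when the principal components are structured \cite{cai}, in particular when they are supported on a path \cite{asteris,wang}. We assume nothing about the components. The saving comes from the loss alone.

\paragraph{Gaussian processes.} Our width $w$ is the $\ell$-norm of Banach space theory, and $w_k$ is the Gaussian-summing norm computed with $k$ vectors \cite{tj}. The case $k=1$ of Lemma~\ref{lem:chevet} is Chevet's inequality \cite{chevet,gordon}. We prove the general case by the same comparison method, and we do not know of an earlier statement of it. Lemma~\ref{lem:fit} is the usual argument for minimum-distance estimators.

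\section{Model}
\label{sec:model}

\paragraph{Instances and noise.} In the \emph{Gaussian model}, $c_i\sim N(\bar c,\Sigma_c)$, and each replication adds independent $N(0,D)$ noise. Here $D$ is positive definite and need not be diagonal. Let $N=n+1$. We collect the averaged observations as the columns of $Y=C+\Ns\in\R^{d\times N}$, where $C=[c_0,\dots,c_n]$. The minimax regret is
\[
R^\ast_k=\inf_{\text{rules}}\ \sup_{\bar c,\ \rank\Sigma_c\le k}\E[\text{regret}].
\]
We write $\|\cdot\|$ for the Euclidean and operator norms and $g$ for a standard Gaussian vector. Projectors are orthogonal. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

\paragraph{Widths.} For $x\in\R^d$ and a matrix $A$ with $d$ rows, define
\begin{gather*}
\|x\|_\Z=\tfrac12\max_{z,z'\in\Z}x^\top(z-z'),\qquad
w(A)=\E\|Ag\|_\Z=\E\max_{z\in\Z}z^\top Ag,\\
w_k(A)=\max\{w(AT):\ \|T\|\le1,\ \rank T\le k\}.
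\end{gather*}
Set $W=w(D^{1/2})$ and $W_k=w_k(D^{1/2})$. The approximation error at rank $k$ is
\[
\beta_k=\inf_{\rank A\le k}w\big((I-A)\Sigma_c^{1/2}\big).
\]
It is at most $\big(\frac L2\sum_{j>k}\lambda_j(\Sigma_c)\big)^{1/2}$, and it vanishes when $\rank\Sigma_c\le k$.

\paragraph{Estimators.} Let the columns of $H\in\R^{N\times n}$ be a uniformly random orthonormal basis of $\one^\perp$, independent of the data. Then $YH$ is the centered data. For $1\le j\le k\le n$, the \emph{$(k,j)$-projection} is
\begin{equation}
\hat P\in\operatorname*{arg\,min}_{P}\,w_j\big(YH(I-P)\big),\qquad
\hat c_i=\frac{Y\one}{N}+YH\hat PH^\top e_i ,
\label{eq:est}
\end{equation}
where $P$ ranges over rank-$k$ projectors on $\R^n$ and $\hat P$ is a measurable function of $YH$. The rule returns a shortest path under $\hat c_0$. With the Frobenius norm in place of $w_j$, this would be PCA on all $N$ instances. The estimator does not use $D$.

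\section{Results}

The first two subsections hold for every compact $\Z\subset\R^d$ with at least two points. Proofs are in the appendix.

\subsection{The minimax regret}

\begin{lemma}
\label{lem:fit}
Let $X=S+R\in\R^{d\times n}$ with $\rank S\le k\le n$, and let $\hat P$ minimize $w_j(X(I-P))$ over rank-$k$ projectors. Then
\[
X\hat P-S=R\hat P-S(I-\hat P),\qquad w_j(R\hat P)\le w_j(R),\qquad w_j(S(I-\hat P))\le2w_j(R).
\]
If $j=k$, then $w(X\hat P-S)\le3w_k(R)$.
\end{lemma}

\begin{lemma}[Rank-$k$ Chevet inequality]
\label{lem:chevet}
Let $G$ be a $d\times n$ standard Gaussian matrix. For every $A\in\R^{d\times d}$ and $1\le k\le n$,
\[
\E\,w_k(AG)\le2\sqrt n\,w_k(A)+5\sqrt k\,w(A).
\]
\end{lemma}

The classical inequality gives this only with $\sqrt k\,w_1(A)$ in place of $w_k(A)$. On $d$ parallel edges with $A=I$, that is $\sqrt k$ in place of $\sqrt{\log(k+1)}$.

\begin{theorem}[Minimax regret]
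\label{thm:main}
In the Gaussian model, for all $1\le k\le n$ and $m\ge1$,
\[
\frac{r_k}{32}\ \le\ R^\ast_k\ \le\ 32\,r_k,\qquad r_k=\frac1{\sqrt m}\Big(W_k+\sqrt{\frac kn}\,W\Big).
\]
For every $\bar c$ and every $\Sigma_c$, of any rank, the $(k,k)$-projection satisfies
\begin{equation}
\E[\mathrm{regret}]\le8\beta_k+\frac{12W_k+32\sqrt{k/n}\,W}{\sqrt m}.
\label{eq:upper}
\end{equation}
\end{theorem}

The proof shows that the first term of $r_k$ is unavoidable even when $\Sigma_c$ is known. The second is unavoidable even when the $k$ factor values of every instance are observed as features. So knowing neither the subspace nor the factors costs only the sum of the two prices. In particular, no term comes from the detection threshold of PCA \cite{baik,paul}.

For $k>n$ we have $R^\ast_k\ge R^\ast_n\gtrsim W/\sqrt m$, and the sample mean is optimal up to a constant. Also, every norm on $\R^d$ equals $\|\cdot\|_\Z$ when $\Z$ is its dual ball. The same proof therefore shows that the minimax risk of estimating $c_0$ in \emph{any} norm lies between $r_k/64$ and $16r_k$.

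\begin{corollary}[Length of the history]
\label{cor:history}
Let $k\le\min(n,d)$ and $n^\ast=kW^2/W_k^2$. Then $k\le n^\ast\le\pi d/2$ and
\[
R^\ast_k\asymp\frac{W}{\sqrt{m\,\min(n,n^\ast)/k}}.
\]
\end{corollary}

The worst-case regret of the sample mean is of order $W/\sqrt m$. Each block of $k$ past instances is thus worth about $m$ further replications of the current one. This continues up to $n^\ast$, after which more history gains only a constant factor.

\subsection{Unknown and approximate rank}

For $m\ge2$, define the \emph{validated rule} as follows. From the first $\lceil m/2\rceil$ replications, compute the $(k,k)$-projection for each $k\le n$ and a shortest path $\hat z_i^{(k)}$ for each instance $i$. Let $y_i'$ be the average of the remaining replications. Choose $\hat k$ to minimize $\sum_i y_i'^\top\hat z_i^{(k)}$, and return $\hat z_0^{(\hat k)}$. For $\alpha\in[0,\infty)^n$ put
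\[
\rho(\alpha)=\min\Big\{\frac W{\sqrt m},\ \min_{1\le k\le n}(\alpha_k+r_k)\Big\}.
\]

\begin{theorem}[Adaptation]
\label{thm:adapt}
In the Gaussian model, the validated rule has expected regret at most $46\,\rho(\beta_1,\dots,\beta_n)$ for all $\bar c$, $\Sigma_c$ and $D$. Conversely, for every $D$ and $\alpha$, every rule has worst-case expected regret at least $\rho(\alpha)/800$ over the Gaussian cost laws with $\beta_k\le\alpha_k$ for all $k\le n$.
\end{theorem}

Since $\rho\le W/\sqrt m$, this rule does not have the floor that \cite{source} identifies for a fixed rank.

\subsection{Arbitrary cost laws}

The \emph{bounded model} is that of \cite{source}. The instances, with their noise, are independent and identically distributed. Given the costs, all noise coordinates are independent, centered and at most $b$ in absolute value. Their laws may depend on the costs.

\begin{theorem}[Distribution-free bound]
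\label{thm:free}
In the bounded model, let the cost law be supported on an affine subspace of dimension $k\le n$. The $(k,1)$-projection satisfies
\[
\E[\mathrm{regret}]\le\frac{11\,b}{\sqrt m}\Big(\sqrt{kL}+\sqrt{\frac kn}\,w(I)\Big)
\le11\,b\sqrt{\frac{kL}{m}}\Big(1+\sqrt{\frac{2\log|\Z|}{n}}\Big).
\]
The same holds for independent $N(0,b^2I)$ noise.
\end{theorem}

Here $n\ge\log|\Z|$ makes the learning term harmless, however weak or ill-conditioned the signal is. The term $\sqrt{kL}$ cannot in general be lowered to $w_k(I)$.

\begin{proposition}[Non-Gaussian costs can be harder]
\label{prop:nongauss}
Take $d$ parallel edges, $m=1$ and $N(0,I)$ noise. Let $l=\lceil\log d\rceil$, $k=l^9$ and $n=l^{10}$. For large $d$ we have $R^\ast_k\lesssim\sqrt{\log\log d}$. Yet every rule has expected regret at least $\frac15\sqrt{\log d}$ for some finitely supported cost law in a $k$-dimensional subspace.
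\end{proposition}

\subsection{Spectral denoisers}

Call a denoiser $\hat c_0=f(Y)$ \emph{spectral} if, for every orthogonal $O$, we have $f(OY)=Of(Y)\ne0$ for almost every $Y$. This covers the sample mean, PCA with any rank rule based on eigenvalues, and all eigenvalue shrinkage filters, whether or not the current instance is used in the fit.

\begin{theorem}[Spectral lower bound]
\label{thm:spectral}
Take the monotone paths across a grid of $q\times q$ cells, so that $d=2q(q+1)$. In the Gaussian model with $D/m=s^2I$ and $k\le\min(n,q)$,
\[
R^\ast_k\asymp s\big(\sqrt{kq}+q\sqrt{k/n}\big).
\]
For every spectral denoiser there is a Gaussian cost law of rank at most $k$ under which the shortest path for $\hat c_0$ has expected regret
\[
\gtrsim\ s\,q\,\min\big(1,\ \sqrt k\,n^{-1/4}\big).
\]
\end{theorem}

For $k=1$ and $n\le q$, the optimal rule saves a factor of order $n$ in replications. A spectral rule saves at most order $\sqrt n$.

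\section{Computation}

Evaluating $\|x\|_\Z$ takes two runs of the $O(d)$ shortest-path dynamic program. The minimization in \eqref{eq:est} is not convex, and we do not have a polynomial-time algorithm for it. A constant-factor approximate minimizer changes only the constants in Lemma~\ref{lem:fit}, and hence only the constants in the theorems. The search is over subspaces of $\R^n$, so its dimension does not depend on $d$. Computational barriers for the related problem of path-sparse PCA are studied in \cite{wang}.

\section{Examples}

Table~\ref{tab:ex} evaluates the widths for two families. The grid is the benchmark network of \cite{elmachtoub,source}. The chain has $L$ stages in series, each with $q\ge2$ parallel edges.

\begin{table}[ht]
\centering
\caption{Widths and history length up to absolute constants, for $D=I$.}
\label{tab:ex}
\begin{tabular}{@{}lccccc@{}}
\toprule
Network & Range of $k$ & $d$ & $W$ & $W_k$ & $n^\ast$\\
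\midrule
Grid & $k\le q$ & $q^2$ & $q$ & $\sqrt{kq}$ & $q$\\
Chain & $k\le L$ & $Lq$ & $L\sqrt{\log q}$ & $\sqrt{kL}$ & $L\log q$\\
\bottomrule
\end{tabular}
\end{table}

In both rows $W_k\asymp\sqrt{kL}$. By Theorem~\ref{thm:free}, the minimax regret on these networks under isotropic Gaussian noise has the same order for arbitrary rank-$k$ costs as for Gaussian costs. On a chain of fixed length, the history needed is logarithmic in the number of edges.

\section{Discussion and Limitations}

All rates are worst cases over the mean and the subspace. A large margin or a well-spread subspace can give a smaller regret, and Theorem~\ref{thm:spectral} does not say that PCA is poor on such instances. Its hard instance has factors concentrated along a few routes and lying below the detection threshold. Our estimator is refitted with the current instance and is not known to be efficiently computable. The exact formula for every feasible set is proved only in the Gaussian model. Proposition~\ref{prop:nongauss} shows that some assumption on the costs is needed, and we do not know whether sub-Gaussian factors suffice. We have not optimized the constants or run experiments.

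\section{Conclusions}

We determined how much a noisy history helps a linear decision when the costs have low rank.

\begin{enumerate}
\item In the Gaussian model, two widths of the feasible set give the minimax regret up to absolute constants (Theorem~\ref{thm:main}). The history stops helping at $kW^2/W_k^2$ instances (Corollary~\ref{cor:history}).
\item One rule attains this regret without the rank or the noise covariance (Theorem~\ref{thm:adapt}).
\item On the grid, order $\sqrt d$ instances suffice for any low-rank cost law, while spectral denoising needs order $d$ (Theorems~\ref{thm:free} and~\ref{thm:spectral}).
\end{enumerate}

\appendix

\section{Proofs}

We use the following standard facts.

\begin{enumerate}
\item[(F1)] Both $w$ and $w_k$ are seminorms. By Jensen's inequality, $w(A)$ is a nondecreasing function of $AA^\top$. Hence neither increases under right multiplication by a contraction, $w_k\le w$, and $w_k(A)=w(A)$ when $\rank A\le k$. In the definition of $w_k$ we may restrict $T$ to projectors of rank at most $k$. If $A$ has at least $k$ columns, we may instead restrict $T$ to matrices with $k$ orthonormal columns.
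\item[(F2)] Let $\kappa_j=\E\|g\|$ in $\R^j$. Then $\max(\sqrt{2j/\pi},\,j/\sqrt{j+1})\le\kappa_j\le\sqrt j$. If $G$ is standard Gaussian with $j$ columns, then $\E\,w(AG)=\kappa_jw(A)$.
\item[(F3)] (Sudakov--Fernique \cite[Thm.~7.2.11]{vershynin}.) If centered Gaussian processes satisfy $\E(X_t-X_{t'})^2\le\E(X'_t-X'_{t'})^2$ for all $t,t'$, then $\E\sup X_t\le\E\sup X'_t$.
\item[(F4)] A standard Gaussian $a\times a'$ matrix has expected norm at most $\sqrt a+\sqrt{a'}$, and it exceeds this by $t$ with probability at most $2e^{-t^2/2}$. The maximum of $J$ centered Gaussians of variance at most $v$ has mean at most $\sqrt{2v\log J}$. A $K$-Lipschitz function of $g$ has variance at most $K^2$.
\end{enumerate}

As in \cite[Lemma~1]{source}, if $\hat z$ is optimal for $\hat c$ and $z^\ast$ is optimal for $c$, then
\begin{equation}
c^\top(\hat z-z^\ast)\le(\hat c-c)^\top(z^\ast-\hat z)\le2\|\hat c-c\|_\Z .
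\label{eq:reg}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
The identity is immediate, and the first inequality is (F1). Choose a rank-$k$ projector $P_0$ with $SP_0=S$. Then
\[
w_j(X(I-\hat P))\le w_j(X(I-P_0))=w_j(R(I-P_0))\le w_j(R).
\]
Since $S(I-\hat P)=X(I-\hat P)-R(I-\hat P)$, the second inequality follows. Both $R\hat P$ and $S(I-\hat P)$ have rank at most $k$, so $w$ and $w_k$ agree on them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chevet}]
The map $X\mapsto w(AX)$ is a seminorm on $\R^{d\times k}$. So $w(AX)=\max_{M\in\mathcal M}\langle M,X\rangle$, where
\[
\mathcal M=\{M\in\R^{d\times k}:\langle M,X\rangle\le w(AX)\text{ for all }X\}.
\]
By (F1), with $U\in\R^{n\times k}$ ranging over matrices with orthonormal columns,
\[
w_k(AG)=\max_Uw(AGU)=\max_{U,\,M\in\mathcal M}\langle G,MU^\top\rangle .
\]
For a $k\times k$ orthogonal matrix $O$, the map $(M,U)\mapsto(MO,UO)$ preserves the index set and the product $MU^\top$. We may therefore restrict to $M$ with orthogonal columns. Let $\Lambda$ be the diagonal matrix of their lengths. Normalizing the nonzero columns of $M$ gives a contraction $X$ of rank at most $k$, so
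\begin{equation}
\tr\Lambda=\langle M,X\rangle\le w(AX)\le w_k(A).
\label{eq:nuc}
\end{equation}
For two such pairs we have $\|\Lambda-\Lambda'\|_F\le\|M-M'\|_F$ and $M'^\top M'=\Lambda'^2$. Hence
\begin{align*}
\|MU^\top-M'U'^\top\|_F&\le\|(M-M')U^\top\|_F+\|M'(U-U')^\top\|_F\\
&=\|M-M'\|_F+\|(U\Lambda-U'\Lambda')+U(\Lambda'-\Lambda)\|_F\\
&\le2\|M-M'\|_F+\|U\Lambda-U'\Lambda'\|_F .
\end{align*}
The square of the last line is at most $6\|M-M'\|_F^2+3\|U\Lambda-U'\Lambda'\|_F^2$. Let $G_1\in\R^{d\times k}$ and $G_2\in\R^{n\times k}$ be independent standard Gaussian matrices. By (F3),
\[
\E\,w_k(AG)\le\E\max_{U,M}\big(\sqrt6\,\langle G_1,M\rangle+\sqrt3\,\langle G_2,U\Lambda\rangle\big).
\]
Now $\langle G_1,M\rangle\le w(AG_1)$ and $\langle G_2,U\Lambda\rangle\le\|G_2\|\tr\Lambda$. By (F2), (F4) and \eqref{eq:nuc}, the right side is at most
\[
\sqrt{6k}\,w(A)+\sqrt3\,(\sqrt n+\sqrt k)\,w_k(A).
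\]
Finally use $w_k\le w$ and $\sqrt6+\sqrt3<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $\Delta=YH\hat P-CH$ and $\theta=H^\top e_0$. Since $e_0=\one/N+H\theta$,
\[
\hat c_0-c_0=\Ns\one/N+\Delta\theta .
\]
Given $H$, the matrices $CH$ and $\Ns H$ are independent, with independent $N(0,\Sigma_c)$ and $N(0,D/m)$ columns. This law does not depend on $H$, and $\Delta$ is a function of these two matrices. So $\Delta$ is independent of $\theta$, which is uniform on the sphere of radius $\sqrt{n/N}$ in $\R^n$. By (F2),
\[
\E\|\Delta\theta\|_\Z=\frac{\sqrt{n/N}}{\kappa_n}\,\E\,w(\Delta)\le\frac{\E\,w(\Delta)}{\sqrt n}.
\]
Fix $A$ of rank at most $k$. Lemma~\ref{lem:fit} with $S=ACH$ and $R=\Ns H+(I-A)CH$ gives
\[
w(\Delta)\le3w_k(\Ns H)+4w((I-A)CH).
\]
By Lemma~\ref{lem:chevet}, $\E\,w_k(\Ns H)\le(2\sqrt n\,W_k+5\sqrt k\,W)/\sqrt m$. By (F2), $\E\,w((I-A)CH)\le\sqrt n\,w((I-A)\Sigma_c^{1/2})$. Also $\E\|\Ns\one/N\|_\Z=W/\sqrt{mN}$. Taking the infimum over $A$,
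\[
\E\|\hat c_0-c_0\|_\Z\le4\beta_k+\frac{6W_k+16\sqrt{k/n}\,W}{\sqrt m}.
\]
With \eqref{eq:reg} this proves \eqref{eq:upper}, and so $R_k^\ast\le32r_k$.

\emph{Lower bound.} Take $\bar c=0$ and reveal $D$, so that the averages $Y$ are sufficient. Under a prior, let $\mu$ be the posterior mean of $c_0$ given the data and any side information. Every rule has Bayes regret at least
\begin{equation}
\E\min_z\mu^\top z-\E\min_zc_0^\top z .
\label{eq:bayes}
\end{equation}
Put $F=(D/m)^{1/2}$ and let $0<t\le1$. We give two priors on $\Sigma_c=BB^\top$, both of rank at most $k$. For each, $\omega:=\E\,w(B)$ is proportional to $t$, and \eqref{eq:bayes} is at least $\omega/4$.

(a) Let $B=tF\Pi$, where the projector $\Pi$ attains $w_k(F)$. Then $\omega=tW_k/\sqrt m$, and $\mu$ has the law of $tc_0/\sqrt{1+t^2}$. So \eqref{eq:bayes} is at least $(1-1/\sqrt2)\,\omega\ge\omega/4$.

(b) Let $B=\tau FG$, with $G$ a standard Gaussian $d\times k$ matrix and $\tau=t/(5\sqrt n)$. By (F2),
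\[
\omega=\tau\kappa_kw(F)\ge\frac t7\sqrt{\frac kn}\,\frac W{\sqrt m}.
\]
Write $c_i=Bx_i$ with independent $x_i\sim N(0,I_k)$, and reveal $X=[x_0,\dots,x_n]$. Given $X$, the $d$ coordinates of the whitened problem $(F^{-1}c_0,F^{-1}Y)$ are independent, identically distributed and centered Gaussian. A row of $F^{-1}Y$ has covariance at least $I$. Its covariance with the corresponding entry of $F^{-1}c_0$ is $\tau^2X^\top x_0$. So, given $X$, we have $F^{-1}\mu\sim N(0,v^2I)$ with $v\le\tau^2\|X^\top x_0\|$. Since $\E\|X^\top x_0\|^2=k(k+2)+nk\le4nk$, \eqref{eq:bayes} is at least
\[
\omega-2\tau^2\sqrt{nk}\,w(F)\ge\big(1-\tfrac25\sqrt{\pi/2}\big)\,\omega\ge\omega/4 .
\]

At $t=1$, one of the two priors has $\omega\ge r_k/8$. Hence $R_k^\ast\ge r_k/32$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:history}]
We have $r_k=(\sqrt{k/n^\ast}+\sqrt{k/n})\,W/\sqrt m$, which gives the formula. Since $W_k\le W$, we have $n^\ast\ge k$. For a uniformly random rank-$k$ projector $\Pi$, the vector $\Pi g$ is rotation invariant with mean length $\kappa_k$. So $W_k\ge\E\,w(D^{1/2}\Pi)=(\kappa_k/\kappa_d)W\ge\sqrt{2k/(\pi d)}\,W$.
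\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
\emph{Upper bound.} Permuting the instances together with the rows of $H$ preserves the joint law and leaves $YH$ and $\hat k$ unchanged. So, both for a fixed $k$ and for $\hat k$, the expected regret on instance $0$ equals the expected average regret over all instances.

Condition on the costs, the first group of replications and $H$. Fix $z^\circ\in\Z$ and let
\[
X_k=\frac1N\sum_i(y_i'-c_i)^\top(\hat z_i^{(k)}-z^\circ).
\]
We have $\max_{z,z'}\|D^{1/2}(z-z')\|=\sqrt{2\pi}\,W_1$ and $\lfloor m/2\rfloor\ge m/3$. So $X_k$ is centered Gaussian with variance at most $6\pi W_1^2/(Nm)$. By the choice of $\hat k$, the average regret at $\hat k$ exceeds that at a fixed $k$ by at most $X_k-X_{\hat k}$. By (F4), this has mean at most
\[
W_1\sqrt{12\pi\log n/(Nm)}\le4W_1/\sqrt m .
\]
Adding \eqref{eq:upper} with $m/2$ in place of $m$ gives at most $8\beta_k+46r_k$. For $k=n$ the estimator is the sample mean, so \eqref{eq:reg} also gives the bound $(2\sqrt2+4)W/\sqrt m$.

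\emph{Lower bound.} Write $\rho=\rho(\alpha)$. Let $k$ be the least index with $r_k\ge\rho/2$. It exists because $r_n\ge W/\sqrt m$. For $j<k$ we have $\alpha_j\ge\rho-r_j>\rho/2$. Since $\beta_j\le w(B)$ for $\Sigma_c=BB^\top$, the class contains every such $\Sigma_c$ with $\rank B\le k$ and $w(B)\le\rho/2$.

As $r_k/8\ge\rho/16$, we can choose $t$ and one of the priors (a), (b) so that $\omega=\rho/100$. A seminorm of a standard Gaussian vector has Lipschitz constant at most $\sqrt{\pi/2}$ times its mean. So (F4) gives $\E\,w(B)^2\le3\omega^2$. Given $B$, any rule has expected regret at most $2w(B)$. The event $w(B)>\rho/2$ therefore contributes at most $12\omega^2/\rho=0.12\,\omega$ to the Bayes regret. Its complement contributes at least $0.13\,\omega\ge\rho/800$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\nu(A)=\max_{\|u\|\le1}\|Au\|_\Z=\sqrt{\pi/2}\,w_1(A)$. If $A\in\R^{d\times N}$ has rank at most $k$ and $Q$ projects onto its row space, then
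\[
\frac1N\sum_i\|Ae_i\|_\Z\le\frac{\nu(A)}N\sum_i\|Qe_i\|\le\sqrt{\frac kN}\,\nu(A).
\]
The matrix with columns $\hat c_i-c_i$ is
\[
\Ns\one\one^\top/N+\Ns H\hat PH^\top-CH(I-\hat P)H^\top .
\]
Since $\rank CH\le k$, each term has rank at most $k$. By Lemma~\ref{lem:fit} with $j=1$, their $\nu$-values sum to at most $4\nu(\Ns)$. By exchangeability and \eqref{eq:reg}, the expected regret is at most $8\sqrt{k/N}\,\E\,\nu(\Ns)$.

A centered variable in $[-b,b]$ is dominated in convex order by $b$ times a random sign, and hence by $N(0,\pi b^2/2)$. Condition on the costs and replace the noise coordinates one at a time. As $\nu$ is convex, $\E\,\nu(\Ns)\le b\sqrt{\pi/(2m)}\,\E\,\nu(G)$ for a standard Gaussian $d\times N$ matrix $G$. This also holds for $N(0,b^2I)$ noise. Chevet's inequality with Gordon's constant \cite{chevet,gordon} states that
\[
\E\,\nu(G)\le\E\|g\|_\Z+\sqrt N\max_{\|x\|\le1}\|x\|_\Z ,
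\]
and the right side is at most $w(I)+\sqrt{NL/2}$. Finally, $8\sqrt{\pi/2}<11$, and $w(I)\le\sqrt{2L\log|\Z|}$ by (F4).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nongauss}]
For a projector $\Pi$ of rank at most $k$ and $p=2+\log k$,
\[
w(\Pi)\le\Big(\sum_e\E|(\Pi g)_e|^p\Big)^{1/p}\le\sqrt p\,\Big(\sum_e\Pi_{ee}^{p/2}\Big)^{1/p}\le\sqrt p\,k^{1/p}.
\]
So $W_k\lesssim\sqrt{\log\log d}$. Also $\sqrt{k/n}\,W\le\sqrt2$. Theorem~\ref{thm:main} gives the first claim.

For the second, let $T=l^{11}$ and $a=\frac12\sqrt{\log d}$. Draw $u_1,\dots,u_T$ uniformly from $\{\pm k^{-1/2}\}^k$ and edges $J_1,\dots,J_T$ uniformly, all independently. Each instance has a uniform type $t\le T$ and the cost vector
\[
c^{(t)}=-a\sum_{t'\le T}(u_t^\top u_{t'})\,e_{J_{t'}} .
\]
These vectors span at most $k$ dimensions. It suffices to bound the regret averaged over this random law. By symmetry, let instance $0$ have type $1$. Reveal all types and all $(u_t,J_t)$ with $t\ge2$. With probability $1-o(1)$, the revealed values satisfy the following.
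\begin{itemize}
\item No past instance has type $1$, and no type occurs more than $l$ times. This follows from $n/T=1/l$ and union bounds.
\item The edges $J_2,\dots,J_T$ are distinct.
\item $\|\sum_{t\ge2}u_tu_t^\top\|\lesssim T/k=l^2$. Indeed, a $T\times k$ sign matrix with $T\ge k$ has norm $\lesssim\sqrt T$ with probability $1-o(1)$ \cite[Thm.~4.4.5]{vershynin}.
\end{itemize}
Fix such values. After subtracting known terms, the data are $-a\,e_{J_1}e_0^\top+\Phi(u_1)+G$, with $G$ standard Gaussian. Here $\Phi$ is a linear map that depends on $J_1$. Column $0$ of $\Phi(u)$ is $-a\sum_{t\ge2}(u^\top u_t)e_{J_t}$, and the column of a past instance of type $t$ is $-a(u^\top u_t)e_{J_1}$. So
\[
\|\Phi(u)\|_F^2\le a^2(1+l)\sum_{t\ge2}(u^\top u_t)^2\lesssim l^4\|u\|^2 .
\]
Given $J_1$, the $\chi^2$-divergence of $\Phi(u_1)+G$ from $G$ is $\E\exp\langle\Phi(u),\Phi(u')\rangle-1$, for independent copies $u,u'$ of $u_1$. Using $\cosh x\le e^{x^2/2}$, this is at most $\exp(\|\Phi\|^4/(2k))-1=O(1/l)$. We may therefore delete $\Phi(u_1)$ at a cost of $o(1)$ in total variation.

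In the reduced problem, each value of $J_1$ has a likelihood ratio against pure noise with second moment $e^{a^2}$. Let $p_j$ be the probability that the rule picks edge $j$ under pure noise. By Cauchy--Schwarz, it picks $J_1$ with probability at most $\frac1d\sum_j(e^{a^2}p_j)^{1/2}\le(e^{a^2}/d)^{1/2}=o(1)$.

So in the original problem the rule misses $J_1$ with probability $1-o(1)$. With probability $1-o(1)$, all the $J_t$ are distinct and $|u_1^\top u_t|\le\frac12$ for all $t\ge2$, by Hoeffding's inequality. Every edge other than $J_1$ then has regret at least $a/2=\frac14\sqrt{\log d}$.
\end{proof}

\begin{proof}[Derivation of Table~\ref{tab:ex}]
Since $\|x\|_\Z\le\sqrt{L/2}\,\|x\|$, we always have $w_k(I)\le\sqrt{kL/2}$.

On the grid $L=2q$ and $|\Z|\le4^q$, so $w(I)\lesssim q$. For $k\le q$, place square blocks corner to corner along the diagonal, with sides $h_j\in[q/(2k),2q/k]$ that sum to $q$. Let $v_j$ equal $(4h_j)^{-1/2}$ on the upper boundary path of block $j$, the negative of this on the lower one, and zero elsewhere. The $v_j$ are orthonormal. Every path has $|v_j^\top z|\le\sqrt{h_j}$, and every pattern of signs is attained with equality. The projector $\Pi$ onto their span therefore has
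\begin{equation}
w(\Pi)=\sqrt{2/\pi}\sum_{j\le k}\sqrt{h_j}\ge\sqrt{kq/\pi}.
\label{eq:blocks}
\end{equation}
Taking $k=q$ and all $h_j=1$ gives $w(I)\ge0.79q$.

On the chain, $w(I)$ is $L$ times the expected maximum of $q$ standard Gaussians. For $w_k(I)$, split the stages into $k$ nearly equal groups. Let $v_j$ be the unit vector that is constant on the first edges of the stages in group $j$, takes the opposite value on their second edges, and is zero elsewhere. The same computation gives $w_k(I)\gtrsim\sqrt{kL}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
The value of $R_k^\ast$ follows from Theorem~\ref{thm:main} and Table~\ref{tab:ex}. For the spectral bound, scale so that $s=1$. Replacing $k$ by $\min(k,\lfloor\sqrt n\rfloor)$, we may assume $k\le\sqrt n$. Let $\eta>0$ be a small absolute constant and put $\lambda=\eta\sqrt{d/n}$. It suffices to show a regret $\gtrsim\sqrt{kq\lambda}$. If $\lambda<1$, this follows from $R^\ast_k\gtrsim\sqrt{kq}$. So let $\lambda\ge1$. Then $n\le d$ and
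\[
1\le k\lambda\le\eta\sqrt d\le2\eta q .
\]
In particular, $q$ is large when $\eta$ is small. Take $c_i\sim N(0,\lambda\Pi)$ with $\Pi$ as in \eqref{eq:blocks}, and let $u=\hat c_0/\|\hat c_0\|$. The constants $K_1,K_2$ below do not depend on $\eta$.

\emph{Step 1: $u$ is nearly orthogonal to the signal.} We have $\|Y\|^2\le\|\Pi Y\|^2+\|(I-\Pi)Y\|^2$ and $n\lambda\le\sqrt{nd}$. By (F4), the event $\mathcal A=\{\|Y\|^2\le d+K_1\sqrt{nd}\}$ has probability at least $0.99$. We claim that
\begin{equation}
\E\big[\|\Pi u\|^2\,1_{\mathcal A}\big]\le4k\lambda/d .
\label{eq:overlap}
\end{equation}
By equivariance, the left side is unchanged if $\Pi$ is replaced, also in the cost law, by any rank-$k$ projector. To prove the claim we may therefore take $\Pi=VV^\top$ for a uniformly random orthonormal $k$-frame $V$. Its posterior density is proportional to $\exp\big(\frac{\lambda}{2(1+\lambda)}\tr V^\top YY^\top V\big)$.

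Given $Y$ and the other columns, a column $v$ of $V$ lies on the unit sphere of a space of dimension $p=d-k+1$. Its density is proportional to $\exp(v^\top Av/2)$, where $A\succeq0$ and $\|A\|\le\frac\lambda{1+\lambda}\|Y\|^2$. Use coordinates $x_i$ of $v$ in an eigenbasis of $A$, with eigenvalues $a_i$. By sign symmetry, $\E\,xx^\top$ is diagonal. The tangent field $x_i(e_i-x_ix)$ has spherical divergence $1-px_i^2$. Integration by parts gives
\[
1=\E\big[x_i^2\,(p-a_i+v^\top Av)\big]\ge(p-\|A\|)\,\E\,x_i^2 .
\]
Note that $\sqrt{nd}=\eta d/\lambda$. On $\mathcal A$, for small $\eta$,
\[
p-\|A\|\ge\frac d{1+\lambda}-k-K_1\sqrt{nd}\ge\frac d{2\lambda}-(K_1+1)\frac{\eta d}\lambda\ge\frac d{4\lambda}.
\]
So $\E[VV^\top\mid Y]\preceq(4k\lambda/d)I$ on $\mathcal A$. Since $u$ is a function of $Y$, this proves \eqref{eq:overlap}. Return to the projector of \eqref{eq:blocks}. With probability at least $0.98$, we have $\|\Pi u\|^2\le400k\lambda/d\le\frac12$.

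\emph{Step 2: the chosen path follows the noise.} The law of $(c_0,u)$ is invariant under orthogonal maps that fix the range of $\Pi$ pointwise. We may therefore realize the direction of $(I-\Pi)u$ as that of $(I-\Pi)g$, with $g$ independent of $(c_0,\Pi u)$. When $\|\Pi u\|<1$, the vector $u$ is then a positive multiple of $g+\zeta$, where
\[
\zeta=\frac{\|(I-\Pi)g\|}{\|(I-\Pi)u\|}\,\Pi u-\Pi g .
\]
By Step~1 and Markov's inequality, $\|\zeta\|^2\le K_2k\lambda\le2K_2\eta q$ with probability at least $0.96$. For small $\eta$, this gives $|\zeta^\top z|\le0.02q$ for every path $z$. The variable $\min_zg^\top z$ has mean at most $-0.79q$ and variance at most $2q$. As $q$ is large, the chosen path satisfies $g^\top\hat z\le-0.7q$ with probability at least $0.95$.

\emph{Step 3: such a path misses the signal.} Write $c_0=\sqrt\lambda\sum_j\xi_jv_j$ with independent standard Gaussians $\xi_j$. The optimal path $z^\ast$ consists exactly of the edges of negative cost. Let $\mathcal N$ be the set of paths that miss at most $q/100$ edges of $z^\ast$. These have $\|z-z^\ast\|^2\le q/50$. Given $c_0$, by (F4), the variable $\min_{z\in\mathcal N}g^\top z$ has mean at least $-\sqrt{(q/25)\log4^q}\ge-0.24q$ and variance at most $2q$. With Step~2, we get $\hat z\notin\mathcal N$ with probability at least $0.94$.

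Let $\delta=10^{-4}$. The expected number of edges of $z^\ast$ in blocks with $|\xi_j|<\delta$ is at most $2q\delta$. So with probability at least $0.96$ there are at most $q/200$ of them. Hence, with probability at least $0.9$, the path $\hat z$ misses at least $q/200$ edges of cost at most $-\delta\sqrt{\lambda k/(8q)}$. All edges outside $z^\ast$ have nonnegative cost, so the regret on this event is $\gtrsim\sqrt{kq\lambda}$.
\end{proof}

\end{document}
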